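\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}[1]{\medskip\noindent\textsc{Proof of #1} }
\newcommand{\QED}{\hfill$\Box$}

\begin{document}
\title{Limit types and the optimal convergence rate of maxima\\ in non-Gaussian H\"usler-Reiss models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\bf Abstract:} Consider a bivariate triangular array with i.i.d.\ entries in each row, whose laws charge no line. Suppose that for any two non-negative linear combinations of the components, with weights that may depend on the row, all limit copulas of the row maxima are max-stable and exchangeable. We prove that the limits are then H\"usler-Reiss, extremal-$t$, hyperbolic, or of one of two boundary types. Apart from independence and complete dependence, the limit copula also decides whether the margins converge under linear normalization, and with which extreme value index. Gumbel margins force the H\"usler-Reiss distribution. Next, for any fixed random vector charging no hyperplane, let $\delta_n$ be the uniform distance from the copula of maxima to the H\"usler-Reiss family, for the worst pair of linear combinations. We show that $\limsup\delta_n\ln n\ge c_*$ for an explicit constant $c_*\approx0.035$, with equality for Gaussian vectors.

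{\bf Key Words:} H\"usler-Reiss distribution; extremal-$t$ copula; extremal types; triangular arrays; rate of convergence.
\end{quote}

\section{Introduction}
The two maxima of a bivariate normal sample with a fixed correlation $\rho<1$ become independent in the limit \cite{Sib}. H\"usler and Reiss \cite{HR} obtained dependent limits by letting the correlation vary with the sample size. Let $F_\rho$ be the standard bivariate normal distribution function, let $\Phi$ and $\varphi$ be the $N(0,1)$ distribution function and density, and define $b_n$ by $n(1-\Phi(b_n))=1$. If $b_n^2(1-\rho_n)/2\to\lambda^2\in[0,\infty]$, then $F^n_{\rho_n}(b_n+x/b_n,b_n+y/b_n)$ converges to
\[
H_\lambda(x,y)=\exp\Big(-\Phi\Big(\lambda+\frac{y-x}{2\lambda}\Big)e^{-x}-\Phi\Big(\lambda+\frac{x-y}{2\lambda}\Big)e^{-y}\Big).
\]
Hashorva, Peng and Weng \cite{HPW} computed the second and third terms of this approximation and observed that the rate is $1/\ln n$ in all the cases they treat. See also \cite{FR,LP}, and \cite{Hall} for the univariate problem.

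The law $H_\lambda$ also attracts elliptical arrays whose radius is in the Gumbel domain \cite{H05,H13}, whereas a regularly varying radius leads to the extremal-$t$ copula \cite{NJL,Op}. These results start from the explicit form of the distribution, and so they leave two questions open. Which property of the Gaussian array is responsible for the formula for $H_\lambda$? And is the slow rate a defect of the normal law that another random vector could avoid?

Two linear combinations of the components of a Gaussian array form another Gaussian array. Hence their limit copulas are again max-stable and exchangeable. We show that this qualitative property alone, for any array whose laws charge no line, confines the limit to an explicit family with a shape parameter $\gamma\in[-\infty,\infty]$. The H\"usler-Reiss copulas are the case $\gamma=0$. Nothing is assumed about marginal tails. Yet if $\gamma$ is finite and the limit is neither independence nor complete dependence, the margins must converge, and their extreme value index is $\gamma$.

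For the second question, recall that the H\"usler-Reiss array consists of pairs of linear combinations of one fixed normal vector. We replace it by an arbitrary vector charging no hyperplane, and measure the error between copulas, for the worst pair of combinations. Then $\limsup$ of the error times $\ln n$ is never smaller than in the Gaussian case.

The closest earlier work runs in the opposite direction. In \cite{BDM} the tails of linear combinations are used to recover the dependence structure. Balkema and Embrechts \cite{BE} study vectors conditioned on remote half-spaces, assuming that a limit exists under affine normalization. Here only bivariate copulas are given, and the existence of a normalization has to be proved. Two ideas are borrowed from other fields. Lemma \ref{le1} is a form of the Crofton-type additivity behind Busemann's projective metrics \cite{Bus}. The composition of Neyman-Pearson curves in Lemma \ref{le2}, and its link with log-concave densities, are familiar in differential privacy \cite{DRS,AD}.

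Section \ref{sec2} states the results and Section \ref{sec3} proves them.

\section{Main Results}\label{sec2}
Throughout, $Z_n$ is a random vector in $\R^d$, $d\ge2$, that gives probability zero to every affine hyperplane. Row $n$ of the array consists of independent copies $Z_{n1},\dots,Z_{nn}$ of $Z_n$. For $\xi,\eta\in\R^d\setminus\{0\}$ put $M_n(\xi)=\max_{k\le n}\langle\xi,Z_{nk}\rangle$, and let $C_n^{\xi,\eta}$ be the copula of $(M_n(\xi),M_n(\eta))$. The coordinate vectors are $e_1,\dots,e_d$.

A copula $C$ is max-stable if $C(u^t,v^t)=C(u,v)^t$ for $t>0$, and exchangeable if $C(u,v)=C(v,u)$. We call it \emph{non-trivial} if it is neither $uv$ nor $\min(u,v)$. Our symmetry condition is the following.
\begin{quote}
{\bf (S)} For all sequences $\xi_n,\eta_n\in[0,\infty)^d\setminus\{0\}$, every subsequential limit of $C_n^{\xi_n,\eta_n}$ is max-stable and exchangeable.
\end{quote}
Define probability densities $g_\gamma$ by $g_\infty=\frac12\mathbf 1_{(-1,1)}$, $g_{-\infty}(u)=\frac12e^{-|u|}$ and
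\[
g_\gamma(u)\ \propto\ \begin{cases}
\cos(\sqrt\gamma\,u)^{1/\gamma}\,\mathbf 1\{\sqrt\gamma\,|u|<\pi/2\},&0<\gamma<\infty,\\
e^{-u^2/2},&\gamma=0,\\
\cosh(\sqrt{-\gamma}\,u)^{1/\gamma},&-\infty<\gamma<0.
\end{cases}
\]
For $\lambda\ge0$ let
\[
C_{\gamma,\lambda}(e^{-x},e^{-y})=\exp\Big(-\int_\R\max\{xg_\gamma(u+\lambda),\,yg_\gamma(u-\lambda)\}\,du\Big),\qquad x,y\ge0,
\]
and let $C_{\gamma,\infty}(u,v)=uv$. These are moving maximum copulas, cf.\ \cite{dHP}. The copula of $H_\lambda$ is $C_{0,\lambda}$. For $0<\gamma<\infty$ we get the extremal-$t$ copulas with $1/\gamma$ degrees of freedom, and for $-\infty<\gamma<0$ their hyperbolic counterparts. Write $G_\gamma(x)=\exp(-(1+\gamma x)_+^{-1/\gamma})$, with $G_0$ the Gumbel distribution.

\begin{theorem}\label{th1}
Let $d=2$. Suppose that {\rm(S)} holds and that $C_n^{e_1,e_2}$ converges to a non-trivial copula $C$.
\begin{itemize}
\item[(i).] $C=C_{\gamma,\lambda}$ for a unique $\gamma\in[-\infty,\infty]$ and some $\lambda\in(0,\infty)$.
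\item[(ii).] If $\gamma$ is finite, there are $a_n,a_n'>0$ and $d_n,d_n'\in\R$ such that for all $x,y\in\R$
\[
\PP\big(M_n(e_1)\le a_nx+d_n,\ M_n(e_2)\le a_n'y+d_n'\big)\to C_{\gamma,\lambda}(G_\gamma(x),G_\gamma(y)).
\]
\item[(iii).] If $\gamma=\pm\infty$, then neither $M_n(e_1)$ nor $M_n(e_2)$ has a non-degenerate limit under linear normalization, even along a subsequence.
\end{itemize}
Conversely, every non-trivial $C_{\gamma,\lambda}$ is the limit for some array satisfying {\rm(S)}.
\end{theorem}

The proof applies equally along any subsequence, so the theorem describes all limit copulas under (S). It yields a characterization of the H\"usler-Reiss law in every dimension.

\begin{corollary}\label{co1}
Let $d\ge2$ and assume {\rm(S)}. Suppose that the copula of $(M_n(e_j))_{j\le d}$ converges, and that the $(1,j)$-margins of the limit are non-trivial for $2\le j\le d$. If $M_n(e_1)$ has a Gumbel limit under linear normalization, then $(M_n(e_j))_{j\le d}$, linearly normalized, converges to a $d$-variate H\"usler-Reiss distribution, possibly a singular one.
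\end{corollary}

We turn to the rate. Put
\begin{equation}\label{eqc}
m=\max_{0<y_1<y_2}\frac{\ln(y_2/y_1)}{e^{y_1}/y_1+e^{y_2}/y_2},\qquad
c_*=\frac m2\,\max_{\lambda>0}\frac{\lambda\varphi(\lambda)}{\Phi(\lambda)}\approx0.035 .
\end{equation}

\begin{theorem}\label{th2}
Let $Z_n=Z$ for all $n$, where $Z$ is any random vector in $\R^d$, $d\ge2$, that charges no hyperplane. Set
\[
\delta_n=\sup_{\xi,\eta\in\R^d\setminus\{0\}}\ \min_{\lambda\in[0,\infty]}\ \big\|C_n^{\xi,\eta}-C_{0,\lambda}\big\|_\infty .
\]
\begin{itemize}
\item[(i).] $\limsup_{n\to\infty}\delta_n\ln n\ge c_*$.
\item[(ii).] Equality holds if $Z$ is Gaussian.
\end{itemize}
\end{theorem}

\begin{remark}
Theorem \ref{th2} assumes no density, symmetry or domain of attraction. Since it concerns copulas, non-linear transformations of the margins cannot remove the error. In both theorems the linear combinations are essential, because a single pair can have any max-stable copula together with any continuous margins.
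\end{remark}

\section{Proofs}\label{sec3}
Let $\overline F_{n,\xi}$ be the survival function of $\langle\xi,Z_n\rangle$. The variable $U_n(\xi)=n\overline F_{n,\xi}(\langle\xi,Z_n\rangle)$ is uniform on $(0,n)$ and continuous in $\xi$. Put
\[
\ell_n^{\xi_1,\dots,\xi_k}(x_1,\dots,x_k)=n\PP\big(U_n(\xi_i)\le x_i\text{ for some }i\big).
\]
This function is continuous in the $\xi_i$ and $1$-Lipschitz in each $x_i$. Moreover,
\begin{equation}\label{eq1}
C_n^{\xi,\eta}\big((1-x/n)^n,(1-y/n)^n\big)=\big(1-\ell_n^{\xi,\eta}(x,y)/n\big)^n .
\end{equation}
So the copulas converge to $C$ exactly when $\ell_n\to\ell$ locally uniformly, where $C(e^{-x},e^{-y})=e^{-\ell(x,y)}$. If $C$ is max-stable, then $\ell$ is homogeneous and convex.

For a log-concave density $g$ and $t_1\le\dots\le t_k$, the corresponding \emph{model} consists of the variables $U_i=r/g(u-t_i)\in(0,\infty]$ under Lebesgue measure on $\{(r,u):r>0,u\in\R\}$. Its analogue of $\ell_n$ is
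\[
\ell^g_{t_1,\dots,t_k}(x_1,\dots,x_k)=\int_\R\max_i x_ig(u-t_i)\,du .
\]
For $L_\lambda=\ell^\varphi_{-\lambda,\lambda}$, differentiation in $\lambda$ gives
\begin{equation}\label{eq2}
L_\lambda(x,y)=\max(x,y)+2\sqrt{xy}\int_0^\lambda K\big(l,\ln(y/x)\big)\,dl,\qquad K(l,\Delta)=\varphi(l)e^{-\Delta^2/(8l^2)} .
\end{equation}

A triple $(\xi_1,\xi_2,\xi_3)$ is \emph{ordered} if $\xi_1,\xi_3$ are linearly independent and $\xi_2$ is a combination of them with positive coefficients. Positive factors do not affect $U_n(\xi)$, so we always scale such a triple to have $\xi_2=\xi_1+\xi_3$. We write $\ell_{12},\ell_{23},\ell_{13},\ell_{123}$ for its functions.

\begin{lemma}\label{le1}
For an ordered triple and $\max(y,x+z)\le M<n$,
\begin{equation}\label{eq3}
\ell_{123}(x,y,z)=\min_{y\le y'\le M}\{\ell_{12}(x,y')+\ell_{23}(y',z)-y'\}.
\end{equation}
Taking $y=0$ gives $\ell_{13}$, and $\ell_{13}\ge\max(\ell_{12},\ell_{23})$. The same holds in every model with $k=3$, with no upper bound on $M$.
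\end{lemma}

\pf{Lemma \ref{le1}} Let $\mu$ be $n\PP$ or Lebesgue measure, and let $A_1=\{U_1\le x\}$, $A_2(y)=\{U_2\le y\}$, $A_3=\{U_3\le z\}$. We claim that for each $y$ one of the numbers
\[
\alpha(y)=\mu\big(A_2(y)\setminus(A_1\cup A_3)\big),\qquad \beta(y)=\mu\big((A_1\cap A_3)\setminus A_2(y)\big)
\]
vanishes. For an ordered triple, $A_i=\{\langle\xi_i,Z_n\rangle\ge c_i\}$, and it suffices to compare $c_2$ with $c_1+c_3$. In the model write $g_i=g(\cdot-t_i)$. If both numbers were positive, there would be $u,u'$ with
\[
yg_2(u)<\min\{xg_1(u),zg_3(u)\},\qquad yg_2(u')>\max\{xg_1(u'),zg_3(u')\}.
\]
Whichever of $u,u'$ is larger, this contradicts the monotone likelihood ratio property of the translates of a log-concave density.

Both functions are continuous, $\alpha$ is non-decreasing with $\alpha(0)=0$, and $\alpha(y)>0$ for $y>x+z$. Hence there is $y^*\le x+z$ with $\alpha(y)=0$ for $y\le y^*$ and $\beta(y)=0$ for $y\ge y^*$. The expression in braces equals $\ell_{123}(x,y',z)+\beta(y')$. It is therefore at least $\ell_{123}(x,y,z)$, with equality at $y'=\max(y,y^*)$. It is also at least $\ell_{12}(x,y')+(z-y')_+\ge\ell_{12}(x,z)$, and similarly at least $\ell_{23}(x,z)$. \QED

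\medskip
From now on $g$ is an even log-concave density, positive exactly on $(-\omega,\omega)$, where $\omega\le\infty$.

\begin{lemma}\label{le2}
Under the conditions of Theorem \ref{th1}, every subsequence contains a further subsequence along which the following holds for some $g$. We have $\ell_n^{e_1,e_2}\to\ell^g_{-\lambda,\lambda}$ for some $\lambda\in(0,\omega)$. Moreover, for every small $h>0$ there are ordered triples, depending on $n$, in which $\xi_1$ is a positive multiple of $e_1$ and
\begin{equation}\label{eq4}
\ell_n^{\xi_1,\xi_2,\xi_3}\to\ell^g_{-h,0,h}.
\end{equation}
\end{lemma}

\pf{Lemma \ref{le2}} To a max-stable limit $\ell$ attach the curve
\[
T(p)=\inf_{y\ge0}\{\ell(1,y)-y(1-p)\},\qquad 0\le p\le1 .
\]
It is continuous, concave and non-decreasing, and $p\le T(p)\le1$. By convex duality $\ell(1,y)=\max_p\{T(p)+y(1-p)\}$.

For limits along ordered triples, \eqref{eq3} and homogeneity give
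\[
T_{13}(p)=\inf_{y\ge0}\{\ell_{12}(1,y)-y+yT_{23}(p)\}=T_{12}(T_{23}(p)).
\]
The reversed triple is also ordered, and $T_{ij}=T_{ji}$ by exchangeability. Therefore
\begin{equation}\label{eq5}
T_{13}=T_{12}\circ T_{23}=T_{23}\circ T_{12}.
\end{equation}
In particular $T_{13}$ commutes with $T_{12}$.

Let $\xi(w)=(1-w,w)$ and $\vartheta_n(w)=\ell_n^{e_1,\xi(w)}(1,1)$ for $w\in[0,1]$. The function $\vartheta_n$ is continuous and, by Lemma \ref{le1}, non-decreasing. Also $\vartheta_n(0)=1$ and $\vartheta_n(1)\to\vartheta\in(1,2)$. For large $k$ choose $w_{nk}$ with $\vartheta_n(w_{nk})=1+1/k$. Pass to a subsequence along which, for every such $k$, the pair $(e_1,\xi(w_{nk}))$ has a limit, with curve $T_k$.

The functions $V_k(p)=k(T_k(p)-p)$ are concave and non-negative, with maximum $1$. Along a subsequence of $k$ they converge, locally uniformly on $(0,1)$, to a positive concave function $V$. The set
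\[
\{(a,b)\in[0,1]^2:a\le T(1-b)\}=\{(a,b)\in[0,1]^2:ax+by\le\ell(x,y)\text{ for all }x,y\ge0\}
\]
is symmetric when $\ell$ is. Hence $1-p\le T_k(1-T_k(p))$, that is, $V_k(p)\le V_k(1-T_k(p))$. It follows that $V(p)=V(1-p)$.

Define a distribution function $F$ by $F^{-1}(p)=\int_{1/2}^pdv/V(v)$. Its density $g=V\circ F$ is even, and it is log-concave because $(\ln g)'=V'\circ F$. Put $T^t(p)=F(F^{-1}(p)+t)$. By the monotone likelihood ratio property,
\[
\ell^g_{0,t}(1,y)=\sup_a\{F(a)+y(1-F(a-t))\}.
\]
So $T^t$ is the curve of $\ell^g_{0,t}$, and $\ell^g_{0,t}(1,1)=2F(t/2)$.

Now let $\vartheta_n(w_n)\to\vartheta'\in(1,\vartheta]$, and let $T$ be the curve of any subsequential limit for the pair $(e_1,\xi(w_n))$. By \eqref{eq5}, $T$ commutes with $T_k$ for large $k$:
\[
T\big(p+V_k(p)/k\big)=T(p)+V_k(T(p))/k .
\]
Thus $T'(p)V(p)=V(T(p))$ almost everywhere on the interval $\{p\in(0,1):T(p)<1\}$, which is non-empty since $\vartheta'<2$. So $F^{-1}(T(p))-F^{-1}(p)$ is constant there. By continuity $T=T^t$, where $t$ is determined by $2F(t/2)=\vartheta'$. Taking $w_n=1$ proves the first assertion.

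For $h<\min(\lambda,\omega/2)$ choose $w_n<w_n'$ with $\vartheta_n(w_n)=2F(h/2)$ and $\vartheta_n(w_n')=2F(h)$. For the triple $(e_1,\xi(w_n),\xi(w_n'))$ we get $T_{12}=T^h$ and $T_{13}=T^{2h}$. The two identities in \eqref{eq5} show that any limit $T_{23}$ agrees with $T^h$ where $F^{-1}(p)<\omega-2h$ and where $F^{-1}(p)>h-\omega$, hence everywhere. Applying Lemma \ref{le1} to the triple and to the model gives \eqref{eq4}. \QED

\medskip
In the next three lemmas we consider any sequence of ordered triples satisfying \eqref{eq4} with $2h<\omega$. Condition (S) is not needed. Put $S_i=-\ln U_n(\xi_i)$, and let $q_i(s)=q_{n,\xi_i}(s)$ be the $(1-e^{-s}/n)$-quantile of $\langle\xi_i,Z_n\rangle$. It is strictly increasing in $s$. Since $\xi_2=\xi_1+\xi_3$,
\begin{equation}\label{eq6}
q_2(S_2)=q_1(S_1)+q_3(S_3)\quad\text{almost surely}.
\end{equation}

Let $f=-\ln g$ and $a(u)=f(u)-f(u+h)$ for $|u|<\omega$. The function $a$ is non-increasing. It is finite and locally Lipschitz for $u<\omega-h$, and equals $-\infty$ for $u>\omega-h$. In the model, the support of $(-\ln U_i)_{i\le3}$ in $[-\infty,\infty)^3$ contains the points
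\[
P(s,u)=\big(s+a(u),\ s,\ s+a(-u)\big),\qquad s\in\R,\quad|u|<\omega,\quad|u|\ne\omega-h .
\]
The mass of a box around such a point is a linear combination of values of $\ell_{123}$. So by \eqref{eq4} the box has positive probability for large $n$. Consequently,
\begin{quote}
$(*)$ each $P(s,u)$ is a limit of points $(s_{1n},s_{2n},s_{3n})$ with $q_2(s_{2n})=q_1(s_{1n})+q_3(s_{3n})$.
\end{quote}
Let $\sigma_i(I)$ be the increment of $q_i$ over a compact interval $I$. We call the sequence of triples \emph{tight} if there is a compact interval $J_0$ such that $\sigma_i(I)=O(\sigma_2(J_0))$ for all $i$ and $I$.

\begin{lemma}\label{le3}
Each of the following conditions implies tightness.
\begin{itemize}
\item[(a).] On $\{|u|<\omega-h\}$ the function $a$ takes a value above $a(0)$ and, if $\omega=\infty$, also a value below $a(0)$.
\item[(b).] $M_n(\xi_1)$ has a non-degenerate limit under linear normalization.
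\end{itemize}
\end{lemma}

\pf{Lemma \ref{le3}} Write $I\Subset J$ if $I$ lies in the interior of $J$. Apply $(*)$ to $P(s,u)$ and $P(s',u)$ with $s<s'$, and subtract. All three increments are non-negative. Hence for $I\Subset J$, $|u|<\omega-h$ and large $n$,
\begin{align}
\sigma_2(I)&\le\sigma_1(J+a(0))+\sigma_3(J+a(0)),\label{eq7}\\
\sigma_j(I+a(u))&\le\sigma_2(J),\qquad j=1,3.\label{eq8}
\end{align}
By \eqref{eq8} it is enough to bound $\sigma_2$.

(a) Together the two inequalities give $\sigma_2(I)\le2\sigma_2(J+a(0)-a(u))$ for $I\Subset J$. Since $a$ is continuous, all small negative shifts occur here. After finitely many iterations,
\begin{equation}\label{eq9}
\sigma_2(I)=O(\sigma_2(J-x))\qquad\text{for all } I\Subset J\text{ and } x\ge0 .
\end{equation}
If $\omega=\infty$, small positive shifts occur as well. Then \eqref{eq9} holds for all real $x$, and covering $I$ by short intervals gives tightness with $J_0=[0,1]$.

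If $\omega<\infty$, fix $u\in(\omega-h,\omega)$ and take $s'$ so large that $P(s',0)$ exceeds $P(0,u)$ in every coordinate. Let $[0,s']\Subset J_0$. The first coordinate of $P(0,u)$ is $-\infty$, so $(*)$ gives $\sigma_1(I+a(0))\le\sigma_2(J_0)$ for every $I\subset(-\infty,s')$ and large $n$. Using $-u$ gives the same bound for $\sigma_3$. By \eqref{eq7}, $\sigma_2(I)\le2\sigma_2(J_0)$ for such $I$, and \eqref{eq9} takes care of all other $I$.

(b) Let $a_n$ be the scaling constants. Then $\sigma_1(I)=O(a_n)$ for every $I$, and $a_n=O(\sigma_1(I))$ for some $I$. By \eqref{eq8}, $a_n=O(\sigma_2(J_0))$ for some $J_0$.

There are $u<u'<\omega-h$ with $a(-u)<a(-u')$. If $\omega<\infty$, take $u\in(-\omega,h-\omega)$ and $u'=0$. If $\omega=\infty$, use that $a$ is not constant because $g$ is integrable. For $0<s'-s<a(-u')-a(-u)$, the third coordinate decreases from $P(s,u')$ to $P(s',u)$, and both first coordinates are finite. So $(*)$ gives $\sigma_2(I)=O(a_n)$ for $I\Subset[s,s']$. Every compact interval is covered by finitely many such $I$. \QED

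\medskip
Put $E_\gamma(s)=(e^{\gamma s}-1)/\gamma$ and $E_0(s)=s$.

\begin{lemma}\label{le4}
Suppose that the triples are tight. Then every subsequence contains a further subsequence along which the $q_i$, centred and divided by $\sigma_2(J_0)$, converge to $\alpha_iE_\gamma+\beta_i$, for some $\alpha_i>0$, $\beta_i\in\R$ and $\gamma\in\R$. For $|u|<\omega-h$ and some constant $k_h$,
\begin{equation}\label{eq10}
\begin{aligned}
g^\gamma(u+h)-2g^\gamma(u)+g^\gamma(u-h)&=k_h\,g^\gamma(u)&&\text{if }\gamma\ne0,\\
f(u+h)-2f(u)+f(u-h)&=k_h&&\text{if }\gamma=0 .
\end{aligned}
\end{equation}
Moreover, $g(u)\to0$ as $u\uparrow\omega$.
\end{lemma}

\pf{Lemma \ref{le4}} Centre the $q_i$ at the points that $(*)$ provides for $P(0,0)$. This preserves \eqref{eq6}. By Helly's theorem the normalized functions have finite non-decreasing limits $Q_i$ along a subsequence, and $Q_2$ is not constant. Put $b(u)=a(-u)$. By $(*)$, for each $u$ and all but countably many $s$,
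\begin{align}
Q_2(s)&=Q_1(s+a(u))+Q_3(s+b(u)),&&|u|<\omega-h,\label{eq11}\\
Q_2(s)&\le Q_1(-\infty)+Q_3(s+b(u)),&&\omega-h<u<\omega.\label{eq12}
\end{align}

Suppose that $a$ is constant on $\{|u|<\omega-h\}$. The constant is zero because $a(-h)=-a(0)$, so $g$ is a uniform density. Then \eqref{eq11} and \eqref{eq12} make $Q_1$ constant. By symmetry $Q_3$ is constant, hence so is $Q_2$, a contradiction. Thus neither $a$ nor $b$ is constant.

Differentiate \eqref{eq11} in $u$, as an identity between distributions in $s$. For almost every $u$,
\[
a'(u)\,Q_1'(\cdot+a(u))+b'(u)\,Q_3'(\cdot+b(u))=0,\qquad a'(u)\le0\le b'(u).
\]
If one of the measures $Q_1',Q_3'$ vanished, so would the other, and then so would $Q_2'$. Hence both are non-zero. It follows that $Q_3'(\cdot+c)$ is a positive multiple of $Q_1'$ whenever $c=b(u)-a(u)$ and $b'(u)>a'(u)$.

Since $b-a$ is locally Lipschitz and not constant, these values $c$ fill an interval up to a null set. The translations that multiply $Q_3'$ by a positive constant therefore form a group containing a neighbourhood of $0$, which is all of $\R$. So $Q_3'$ is a multiple of $e^{\gamma s}ds$ for some $\gamma$, and the same follows for $Q_1'$ and $Q_2'$.

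Insert $Q_i=\alpha_iE_\gamma+\beta_i$ in \eqref{eq11} and add the identities for $u$ and $-u$. We find that $e^{\gamma a(u)}+e^{\gamma a(-u)}$ is constant if $\gamma\ne0$, and that $a(u)+a(-u)$ is constant if $\gamma=0$. This is \eqref{eq10}.

The last assertion is clear for $\omega=\infty$. If $\omega<\infty$, let $u\to\omega-h$ in \eqref{eq11} and \eqref{eq12}. We get $\lim_{u\uparrow\omega-h}Q_1(s+a(u))\le Q_1(-\infty)$. Since $Q_1$ is strictly increasing, $a(u)\to-\infty$, that is, $g(\omega-)=0$. \QED

\medskip
For Theorem \ref{th2} we need a quantitative version. Fix a smooth probability density $\chi$ with compact support, and put $\Sigma_n(\xi)=\int\chi\,dq_{n,\xi}$. This is positive, and $\Sigma_n(c\xi)=c\Sigma_n(\xi)$ for $c>0$.

\begin{lemma}\label{le5}
Let $h>0$ and $\eps_n\to0$. If $\ell_n^{\xi_1,\xi_2,\xi_3}=\ell^\varphi_{-h,0,h}+O(\eps_n)$ uniformly on bounded sets, then
\[
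\Sigma_n(\xi_j)=\big(\tfrac12+O(\eps_n)\big)\Sigma_n(\xi_2),\qquad j=1,3 .
\]
\end{lemma}

\pf{Lemma \ref{le5}} Here $a(u)=-uh-h^2/2$, so Lemmas \ref{le3} and \ref{le4} apply. Centre the $q_i$ as before and scale the triple so that $\Sigma_n(\xi_2)=1$. By Lemma \ref{le4}, the $q_i$ are then bounded on compact sets, uniformly in $n$.

In the model, $S_2=(S_1+S_3+h^2)/2$, and $(S_1,S_3)$ has a smooth positive density $p$. Let $\psi(s_1,s_3)$ be smooth with compact support. Let $\zeta$ be a smooth cut-off with $\zeta((s_1+s_3+h^2)/2)=1$ on that support. By \eqref{eq6} the function
\[
\Gamma_n(s_1,s_2,s_3)=\big(q_2(s_2)-q_1(s_1)-q_3(s_3)\big)\,\zeta(s_2)\,\psi(s_1,s_3)/p(s_1,s_3)
\]
has integral zero under $n\PP$.

Each $q_i$ is monotone and depends on one variable. So $\partial_1\partial_2\partial_3\Gamma_n$ is a signed measure on a fixed compact set, with total variation $O(1)$. The masses of boxes in a compact set under $n\PP$ and under the model differ by $O(\eps_n)$, and neither measure charges a plane $\{s_i=c\}$. Integration by parts therefore shows that the integral of $\Gamma_n$ under the model is $O(\eps_n)$:
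\[
\iint\big(q_2(s_2)-q_1(s_1)-q_3(s_3)\big)\,\psi(s_1,s_3)\,ds_1ds_3=O(\eps_n),\qquad s_2=\frac{s_1+s_3+h^2}2 .
\]
Take $\psi=-\frac12\,\partial_{s_1}[\chi(s_1)\chi(s_2)]$, the derivative being taken at fixed $s_3$. The left side is then $\frac12\Sigma_n(\xi_2)-\Sigma_n(\xi_1)$. The case $j=3$ is symmetric. \QED

\pf{Theorem \ref{th1}} We first check that a non-trivial $C_{\gamma,\lambda}$ determines $\gamma$. Let $W$ have density $g_\gamma$ and put $\Xi=g_\gamma(W-2\lambda)/g_\gamma(W)$. Since $\mathbb E\min(1,y\Xi)=1+y-\ell(1,y)$, the copula determines the law of $\Xi$. With $k=\sqrt{|\gamma|}$, the cases are as follows.
\begin{itemize}
\item If $\gamma=\infty$, then $\Xi\in\{0,1\}$.
\item If $0<\gamma<\infty$, then $\Xi^\gamma=(\cos2k\lambda+\sin2k\lambda\,\tan kW)_+$, so $\PP(\Xi>x)\asymp x^{-1-\gamma}$ as $x\to\infty$.
\item If $\gamma=0$, then $\Xi$ is lognormal.
\item If $-\infty<\gamma<0$, then $\Xi^\gamma=\cosh2k\lambda-\sinh2k\lambda\,\tanh kW$. So $\Xi$ has a finite upper endpoint $x_*$, and $\PP(\Xi>x_*-\eps)\asymp\eps^{1/(2|\gamma|)}$ as $\eps\downarrow0$.
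\item If $\gamma=-\infty$, then $\Xi$ has an atom at its upper endpoint $e^{2\lambda}>1$.
\end{itemize}
These properties distinguish all values of $\gamma$.

Start from any subsequence, and take the further subsequence and the density $g$ of Lemma \ref{le2}. If $g$ is a uniform or a Laplace density, then $C=C_{\pm\infty,\lambda}$ for some $\lambda$, since rescaling $g$ only rescales $\lambda$.

Otherwise $f$ is not constant, so there is $u_0\in(0,\omega)$ with $a(-u_0)>0\ge a(0)$ for small $h$. If $\omega=\infty$, then $f$ is not affine on $[0,\infty)$, so there is also $u_1$ with $a(u_1)<a(0)$ for small $h$. By Lemma \ref{le3}(a), the triples are tight for all small $h$.

Whenever they are tight for all small $h$, we argue as follows. Apply Lemma \ref{le4} to a sequence $h\downarrow0$, along a diagonal subsequence of $n$. Since $q_1$ is a multiple of $q_{n,e_1}$,
\begin{equation}\label{eq13}
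\frac{q_{n,e_1}(s)-q_{n,e_1}(0)}{q_{n,e_1}(1)-q_{n,e_1}(0)}\to\frac{E_\gamma(s)}{E_\gamma(1)},\qquad s\in\R .
\end{equation}
In particular $\gamma$ does not depend on $h$. Divide \eqref{eq10} by $h^2$ and integrate against test functions. A non-negative test function shows that $k_h/h^2$ has a finite limit $k_0$. Hence $(g^\gamma)''=k_0g^\gamma$ on $(-\omega,\omega)$ if $\gamma\ne0$, and $f''=k_0$ if $\gamma=0$. The density $g$ is even, positive on $(-\omega,\omega)$, and tends to zero at $\omega$. So it is a rescaling of $g_\gamma$, and $C=C_{\gamma,\lambda}$ for some $\lambda$. This proves (i).

If $\gamma$ is finite, its uniqueness shows that every subsequence has a further subsequence satisfying \eqref{eq13}. Hence \eqref{eq13} holds along the whole sequence, which means that $M_n(e_1)$, linearly normalized, converges to $G_\gamma$. Interchanging the coordinates gives the same for $M_n(e_2)$, and (ii) follows.

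If a margin has a non-degenerate limit along a subsequence, we start from that subsequence. Lemma \ref{le3}(b) gives tightness for all small $h$, so $\gamma$ is finite by the argument above. This proves (iii).

For the converse with $\gamma=0$, use the Gaussian array and \cite{HR}. For finite $\gamma\ne0$ and $0<\lambda<\omega$, let $(R,W)$ be uniform on the set
\[
\Big\{(r,u):0<r<\max_{|t|\le\lambda}g_\gamma(u-t)\Big\},
\]
whose area is $A=1+2\lambda g_\gamma(0)$. Put $X(t)=\gamma^{-1}R^{-\gamma}\cos(\sqrt\gamma\,(W-t))$, where $\cos(ix)=\cosh x$. The vector $Z=(X(-\lambda),X(\lambda))$ has a density. Its non-negative combinations are multiples of the $X(t)$ with $|t|\le\lambda$. The high exceedance events of $X(t)$ are $\{R<xg_\gamma(W-t)\}$, $x\le1$, and they have probability $x/A$. So for any two such combinations, $\ell_n=\ell^{g_\gamma}_{t,t'}$ on $[0,n/A]^2$. Hence (S) holds and the limit is $C_{\gamma,\lambda}$.

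For $\gamma=\pm\infty$, use this construction in row $n$ with $\gamma_n\to\pm\infty$. After rescaling, $g_{\gamma_n}$ converges to $g_{\pm\infty}$ in $L^1$ and at $0$. Rescaling $\lambda$ accordingly keeps $A$ bounded, and the claim follows. \QED

\pf{Corollary \ref{co1}} By Theorem \ref{th1} and convergence of types, $\gamma=0$ for each pair $(1,j)$. So we may normalize the coordinates of $Z_n$ to have standard Gumbel limits, which preserves (S). The vector of maxima then converges. Let $\nu$ be the exponent measure of the limit.

The $(1,j)$-margins are H\"usler-Reiss with finite parameter. Therefore $\nu$ is concentrated on $\R^d$, and each $x_j-x_1$ has a normal conditional law given $x_1$ that does not depend on $x_1$.

Let $w\ne e_1$ be a probability vector. The bivariate array $(\langle e_1,Z_n\rangle,\langle w,Z_n\rangle)$ satisfies (S). Its maxima converge, with exponent measure the image of $\nu$. The second margin is non-degenerate, because $\nu(\langle w,x\rangle>s)\le de^{-s}$ for all $s$ and $\nu$ has infinite mass. As this exponent measure lives on $\R^2$, no limit copula is the independence copula.

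By Theorem \ref{th1}, there are two possibilities under $\nu$. Either $\langle w,x\rangle$ is a function of $x_1$, or it equals $\alpha x_1$ plus an independent normal variable. The conditional mean of $\langle w,x\rangle-x_1$ given $x_1$ is constant. So in both cases $\langle w,x\rangle-x_1$ is normal, possibly degenerate, and independent of $x_1$.

Condition on $x_1$ lying in any set of finite positive measure. The Laplace transform of $(x_j-x_1)_{j\le d}$ is then finite everywhere. On $[0,\infty)^d$ it coincides with a Gaussian transform that does not depend on the set, and by analyticity it does so everywhere. Thus $\nu$ is the image of $e^{-s}ds$ and an independent Gaussian vector $N$ under $(s,N)\mapsto(s+N_j)_{j\le d}$. This is a H\"usler-Reiss exponent measure. \QED

\pf{Theorem \ref{th2}} (i) It suffices to treat $d=2$. Suppose that $\delta_n\le c\,\eps_n$ for large $n$, where $\eps_n=1/\ln n$ and $c>0$. We must show that $c\ge c_*$. We identify an angle $\phi$ with the vector $(\cos\phi,\sin\phi)$. All estimates are uniform in the angles.

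By \eqref{eq1}, for each $n$ and each pair of angles there is $\lambda^*$ such that, on bounded sets,
\begin{equation}\label{eq14}
\big|e^{-\ell_n}-e^{-L_{\lambda^*}}\big|\le(c+o(1))\eps_n .
\end{equation}
Because $Z$ is fixed, we can write $\ell_n(x,x)=x\theta_{n/x}$, where $\theta_r\in[1,2]$ depends only on the pair and on the real number $r$. Define $\Lambda_n=\Lambda_n(\phi,\phi')\in[0,\infty]$ by $2\Phi(\Lambda_n)=\theta_n$. By \eqref{eq2}, $|L_\lambda-L_{\lambda'}|\le2\sqrt{xy}\,|\Phi(\lambda)-\Phi(\lambda')|$. Hence $\ell_n=L_{\Lambda_n}+O(\eps_n)$ on bounded sets.

Let $\phi<\phi'<\phi''<\phi+\pi$, and suppose that $\Lambda=\Lambda_n(\phi,\phi')$ and $\Lambda'=\Lambda_n(\phi',\phi'')$ are bounded. Lemma \ref{le1} gives
\begin{equation}\label{eq15}
\ell_n^{\phi,\phi',\phi''}=\ell^\varphi_{-2\Lambda,0,2\Lambda'}+O(\eps_n),\qquad
\Lambda_n(\phi,\phi'')=\Lambda+\Lambda'+O(\eps_n).
\end{equation}
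By the same lemma, $\Lambda$ and $\Lambda'$ never exceed $\Lambda_n(\phi,\phi'')$. So $\Lambda_n$ behaves like an arc length. We show that a half circle must be long, and then that its length can only grow slowly.

\emph{The length.} Let $\lambda_0$ maximize $\lambda\varphi(\lambda)/\Phi(\lambda)$. Put $\phi_0=0$, and let $\phi_{j+1}$ be the first angle after $\phi_j$ with $\Lambda_n(\phi_j,\phi_{j+1})=\lambda_0$. Opposite directions have $\theta_n=2$, so $\phi_{j+1}<\phi_j+\pi$. For large $n$ even $\phi_{j+2}<\phi_j+\pi$, since otherwise \eqref{eq15} would keep $\Lambda_n(\phi_j,\phi)$ bounded as $\phi\uparrow\phi_j+\pi$. Let $N=N_n$ be the first index with $\phi_N\ge\pi$. It is finite by uniform continuity.

Put $v_j=(\cos\phi_j,\sin\phi_j)/\Sigma_n(\phi_j)$. By \eqref{eq15}, Lemma \ref{le5} applies with $h=2\lambda_0$ to any sequence of consecutive triples. Choosing the worst triple for each $n$, we obtain
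\[
v_j=\big(\tfrac12+O(\eps_n)\big)v_{j-1}+\big(\tfrac12+O(\eps_n)\big)v_{j+1}
\]
uniformly in $0<j<N$. The second coordinates $z_j$ of the $v_j$ satisfy $z_0=0$, $z_N\le0$, and $z_j>0$ in between. With $z^*=\max_jz_j$ and a constant $c_1$, we thus have $z_{j+1}-2z_j+z_{j-1}\ge-2c_1\eps_nz^*$. So $z_j-c_1\eps_nz^*j(N-j)$ is convex in $j$ and non-positive at both ends. It follows that $z^*\le c_1\eps_nz^*N^2/4$, that is,
\begin{equation}\label{eq16}
N_n\ge c_2\sqrt{\ln n}\qquad\text{for some }c_2>0 .
\end{equation}

\emph{The growth.} Let $y_1<y_2$ attain the maximum $m$ in \eqref{eqc}, and put $\tau=y_2/y_1$. Given a pair of angles and a large $r$, let $n=\lceil ry_2/\theta_r\rceil$, $x_2=n/r$, $x_1=x_2/\tau$ and $\theta^*=2\Phi(\lambda^*)$. On the diagonal, \eqref{eq14} first gives $x_i\theta^*=y_i+o(1)$, and then
\[
\big|\ln(\theta_{n/x_i}/\theta^*)\big|\le(c+o(1))\,\eps_n\,e^{y_i}/y_i,\qquad i=1,2 .
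\]
Adding the two bounds yields
\[
\ln\theta_{r\tau}-\ln\theta_r\le\frac{c+o(1)}m\,\frac{\ln\tau}{\ln r}.
\]
Also $\theta_{r\tau'}-\theta_r=o(1)$ uniformly for $1\le\tau'\le\tau$, again by \eqref{eq14}.

Fix a small $\kappa>0$, and consider consecutive terms $n<n'$ of the sequence $n_k=\lceil\exp(e^{k\kappa})\rceil$. Summing over $r=n,n\tau,n\tau^2,\dots$ gives $\ln\theta_{n'}-\ln\theta_n\le c\kappa/m+o(1)$. So the endpoints of each of the $N_n$ arcs constructed at stage $n$ satisfy
\[
\Lambda_{n'}\le\lambda_\kappa+o(1),\qquad\text{where }\ \lambda_\kappa=\Phi^{-1}\big(e^{c\kappa/m}\Phi(\lambda_0)\big).
\]

These arcs cover the first $N_{n'}-1$ arcs of stage $n'$, each of which has $\Lambda_{n'}=\lambda_0$. Pass to the common refinement of the two partitions. By \eqref{eq15}, each inserted point changes the sum of the values $\Lambda_{n'}$ by $o(1)$. Therefore
\[
(N_{n'}-1)\lambda_0\le N_n\lambda_\kappa+o(N_n+N_{n'}).
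\]
Since $N_n\to\infty$, this gives $\ln N_{n_k}\le k\ln(\lambda_\kappa/\lambda_0)+o(k)$. On the other hand, \eqref{eq16} gives $\ln N_{n_k}\ge k\kappa/2-O(1)$. Hence $\ln(\lambda_\kappa/\lambda_0)\ge\kappa/2$. Dividing by $\kappa$ and letting $\kappa\downarrow0$, we get
\[
\frac cm\,\frac{\Phi(\lambda_0)}{\lambda_0\varphi(\lambda_0)}\ge\frac12,
\]
which is $c\ge c_*$.

\medskip
(ii) We need the copula part of the second-order expansion in \cite[Theorem 2.1]{HPW}, uniformly in the correlation $\rho$, and we derive it directly. Write $b=b_n$ and $t=\sqrt{(1-\rho)/(1+\rho)}\in[0,\infty]$. Two copulas differ at $(u,v)$ by at most $\min(u,v,1-u,1-v)$. So, up to an error $O(b^{-3})$, we may restrict \eqref{eq1} to $x,y\in[b^{-3},3\ln b]$.

Let $z,z'$ be the upper $x/n$- and $y/n$-quantiles of $\Phi$. Put
\[
B=\frac{z+z'}2,\qquad D=\frac{z^2-z'^2}2,\qquad r=\sqrt{xy},\qquad\Delta=\ln\frac yx .
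\]
By Plackett's identity \cite{Pl}, $\partial F_\rho/\partial\rho$ is the bivariate normal density. Integrate it over correlations from $\rho$ to $1$, writing the correlation as $(B^2-l^2)/(B^2+l^2)$. This gives
\[
\ell_n(x,y)=\max(x,y)+\frac{2n\sqrt{\varphi(z)\varphi(z')}}B\int_0^{Bt}\frac{K(l,D)}{1+l^2/B^2}\,dl .
\]
The expansion $z(1-\Phi(z))/\varphi(z)=1-z^{-2}+O(z^{-4})$ yields, uniformly,
\begin{gather*}
n\sqrt{\varphi(z)\varphi(z')}/B=r\big(1+b^{-2}+O(b^{-3})\big),\qquad D=\Delta\big(1-b^{-2}+O(b^{-3})\big),\\
B=b\big(1-b^{-2}\ln r+O(b^{-3})\big).
\end{gather*}
The resulting correction of order $b^{-2}$ to the integrand is $(1-l^2+\Delta^2/(4l^2))K(l,\Delta)=\partial_l(lK(l,\Delta))$. Thus
\[
\ell_n=L_{Bt}+2rb^{-2}\,Bt\,K(Bt,\Delta)+o(b^{-2}).
\]
By \eqref{eq2}, the first two derivatives of $L_\lambda$ with respect to $\ln\lambda$ are $O(r)$ uniformly. So for $\lambda=bt(1+(1+\beta)b^{-2})$ with bounded $\beta$,
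\begin{equation}\label{eq17}
\ell_n(x,y)=L_\lambda(x,y)-2b^{-2}r\lambda K(\lambda,\Delta)(\ln r+\beta)+o(b^{-2}),
\end{equation}
where $\lambda K(\lambda,\Delta)=0$ for $\lambda\in\{0,\infty\}$.

By the definition of $m$, we have $\sup_v(\ln v-me^v/v)\le\inf_v(\ln v+me^v/v)$. Hence there is $\beta_0$ with $ve^{-v}|\ln v+\beta_0|\le m$ for all $v>0$. Choose $\beta=\beta_0+\ln(2\Phi(bt))$. Convexity and symmetry give $L_\lambda(x,y)\ge\Phi(\lambda)(x+y)\ge2\Phi(\lambda)r$. With $v=2\Phi(\lambda)r$, \eqref{eq17} therefore implies
\[
\big|e^{-\ell_n}-e^{-L_\lambda}\big|\le b^{-2}\,\frac{\lambda\varphi(\lambda)}{\Phi(\lambda)}\,ve^{-v}|\ln v+\beta_0|+o(b^{-2})\le(2c_*+o(1))\,b^{-2}.
\]
Since $b_n^2\sim2\ln n$, we conclude that $\limsup\delta_n\ln n\le c_*$. Together with (i), this completes the proof. \QED

\end{document}
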